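# Bounds on the Sum Capacity of Noiseless Binary CDMA Channels with Shift-Register Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much of the sum capacity of a noiseless synchronous binary CDMA channel survives when all signatures are outputs of one linear feedback shift register. Unrestricted signatures of length $m$ carry $(\frac12+o(1))m\log m$ users without error. For every integer $K\ge2$, we show that the best register with $(K+o(1))\log m$ stages carries $(\frac12-Kh^{-1}(1/K)+o(1))m\log m$ users, where $h$ is the binary entropy function. We also find its limiting sum capacity when the number of users is of order $m\log m$. If arbitrary linear signature sets are allowed, the same formulas hold for every real $K>1$. For an individual register with distinct roots and period $m=2^k-1$, the loss is a sum of distances in a circulant graph. This gives its sum capacity to within $0.222m+1$ bits when its signatures are reused sufficiently often. It also shows that Gold sequences with decimation 3 carry at most $(\frac16+o(1))m\log m$ errorless users, whereas the best register of the same size carries about $0.28\,m\log m$.

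## 1. Introduction

Capacity theorems for Code Division Multiple Access (CDMA) usually allow the signatures to be chosen freely or by independent coin tosses. In practice, signatures are generated by short linear feedback shift registers. We determine what this restriction costs when the inputs are binary and multi-user interference is the only impairment. We first review the earlier work.

The noiseless problem began as coin weighing. The upper bound of Erdős and Rényi [2] and the constructions of Lindström [3] and of Cantor and Mills [4] show that $m$ chips support $(\frac12+o(1))m\log m$ errorless users. Chang and Weldon [5] treated the related adder channel, and Pad et al. [6] built errorless CDMA matrices from Kronecker products. Alishahi, Marvasti, Aref and Pad [1] introduced the sum capacity $C(m,n)$ of $n$ users, maximized over all $\pm1$ signature matrices, and obtained

$$\lim_{n/(m\log n)\to\zeta}\frac{C(m,n)}n=\min\Big\{1,\frac1{2\zeta}\Big\}.\tag{1}$$

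Their lower bound uses a matrix of $mn$ independent signs.

Shift-register families, such as those of Gold and Kasami, were designed for small correlations [7], [8]. Correlations determine the sum capacity for Gaussian inputs [9]. For binary inputs, the authors of [10] point out that such designs need not be errorless or optimal. The closest capacity result for linear signatures known to us is that of Haghighatshoar, Abbe and Telatar [11]: a vanishing fraction of the rows of a Sylvester–Hadamard matrix retains almost all the entropy of an i.i.d. discrete vector. We have not found the question of whether a shift register can attain (1) in the literature.

Our main result, Theorem 4, states that for the best register with $(K+o(1))\log m$ stages, $K\ge2$ an integer, (1) must be replaced by

$$\min\Big\{1,\frac{1-2\gamma(K)}{2\zeta}\Big\},\qquad \gamma(K)=K\,h^{-1}(1/K),\tag{2}$$

where $h^{-1}$ takes values in $[0,\frac12]$. The limit is attained with zero error. The cause of the loss is arithmetic: the received chips satisfy many congruences modulo high powers of 2.

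Several of our tools are borrowed. Divisibility in cyclic codes goes back to Ax [13] and McEliece [14], and Chandler and Xiang [15] used Gauss sums to compute Smith normal forms. Our triangular decoding follows Lindström [3], and the coupling in Appendix A adapts Marton's [18]. Kuperberg, Lovett and Peled [12] proved local limit theorems involving a lattice determinant, under symmetry and decodability hypotheses. Our Theorem 2 is in that spirit, but rests on the reverse Minkowski theorem [16] and a standard semistability argument [17].

Section 2 introduces the lattice of a signature set. Section 3 gives two lower bounds, and Section 4 gives an upper bound with examples. Section 5 derives (2). Numerical results are in Section 6, and Section 7 concludes the paper.

## 2. Preliminaries

### 2.1. The channel

Logarithms are to base 2, and $\mathrm{wt}(w)$ is the number of ones in the binary expansion of $w$.

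The noiseless channel is $Y=AX/\sqrt m$, where $A\in\{\pm1\}^{m\times n}$ and $X\in\{\pm1\}^n$. Put $B_i=(X_i+1)/2$. Then $Y$ is equivalent to the integer vector $S=AB$, and the sum capacity $C(A)$ is the maximum of $H(S)$ over product distributions of $B$. We call $A$ *errorless* if $B\mapsto AB$ is injective on $\{0,1\}^n$. In that case $C(A)=n$.

The *signatures* of a binary linear code $\mathcal C$ of length $m$ are the vectors $(-1)^c$, $c\in\mathcal C$. Let $C(\mathcal C,n)$ be the maximum of $C(A)$ over matrices whose $n$ columns are signatures, with repetition allowed. Let $n^*(\mathcal C)$ be the largest $n$ for which one of these matrices is errorless. Since a user may send a constant,

$$C(\mathcal C,n)\ge\min\{n,n^*(\mathcal C)\}.\tag{3}$$

If $\dim\mathcal C=d$, a generator matrix labels each chip by a point $p\in\mathbb F_2^d$. The signatures are then $\chi_u(p)=(-1)^{u\cdot p}$, $u\in\mathbb F_2^d$. We call $\mathcal C$ *separating* if the labels are distinct.

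### 2.2. Shift registers

A *register with $d$ stages* is a recurrence $c_{\tau+d}=\sum_{i<d}g_ic_{\tau+i}$ over $\mathbb F_2$. The users share the recurrence and choose their own initial states. The first $m$ output bits form a linear code of dimension at most $d$.

We write $C_d(m,n)$ and $n_d(m)$ for the maxima of $C(\mathcal C,n)$ and $n^*(\mathcal C)$ over registers with at most $d$ stages. The maxima over all linear codes of dimension at most $d$ are $C_d^{\rm lin}(m,n)$ and $n_d^{\rm lin}(m)$.

Let $M=2^k-1$ with $k\ge2$, and let $\alpha$ be primitive in $\mathbb F_{2^k}$. Let $Z\subseteq\mathbb Z_M$ be closed under doubling and generate $\mathbb Z_M$. The register with characteristic roots $\alpha^z$, $z\in Z$, has $|Z|$ stages. One period of its outputs is a separating code $\mathcal C_Z$ of length $M$. With $x=\alpha^\tau$, its words are

$$c(x)=\sum_i\mathrm{Tr}_{k_i}(a_ix^{e_i}),\qquad a_i\in\mathbb F_{2^{k_i}}.\tag{4}$$

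Here the $e_i$ represent the doubling orbits in $Z$, the $k_i$ are the orbit sizes, and $\mathrm{Tr}_{k_i}$ is the trace from $\mathbb F_{2^{k_i}}$ to $\mathbb F_2$.

Let $\delta_Z(e)$ be the least number of elements of $Z$, with repetition allowed, whose sum is $e$. This is the distance from $0$ to $e$ in the circulant digraph generated by $Z$.

### 2.3. The lattice of a signature set

Let $\Lambda(\mathcal C)\subseteq\mathbb Z^m$ be the additive group generated by the signatures. It contains the all-one vector and is closed under coordinatewise multiplication. Define the *defect*

$$\Delta(\mathcal C)=\log[\mathbb Z^m:\Lambda(\mathcal C)].$$

**Lemma 1:** Let $\mathcal C$ be separating and $j=\lceil\log m\rceil$. Then $2^j\mathbb Z^m\subseteq\Lambda(\mathcal C)$. If $\mathcal C'$ is obtained by deleting $r$ chips, then $\Delta(\mathcal C)\le\Delta(\mathcal C')+rj$.

**Proof:** Fix a chip $p$. A random signature distinguishes $p$ from any other chip with probability $\frac12$. We can therefore choose $j$ signatures successively, each at least halving the number of chips not yet distinguished from $p$. None then remains. The product of the $j$ vectors $1+\chi(p)\chi$ is $2^j$ times the unit vector at $p$.

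For the second claim, $[\mathbb Z^m:\Lambda(\mathcal C)]$ equals $2^{\Delta(\mathcal C')}$ times the index in $\mathbb Z^r$ of the sublattice supported on the deleted chips. That index is at most $2^{rj}$. ∎

**Proposition 1:** We have $\mathbb Z^M/\Lambda(\mathcal C_Z)\cong\bigoplus_{e\in\mathbb Z_M}\mathbb Z/2^{\delta_Z(e)}\mathbb Z$. In particular,

$$\Delta(\mathcal C_Z)=\sum_{e\in\mathbb Z_M}\delta_Z(e).\tag{5}$$

**Proof:** Let $\mathcal O$ be the ring of integers of the unramified extension of $\mathbb Q_2$ of degree $k$. Let $\omega:\mathbb F_{2^k}\to\mathcal O$ be the multiplicative (Teichmüller) lift. Stickelberger's theorem, in the form used in [13], states that for $y\in\mathbb F_{2^{k_i}}$,

$$(-1)^{\mathrm{Tr}_{k_i}y}=\sum_{w=0}^{2^{k_i}-1}\eta_{i,w}\,2^{\mathrm{wt}(w)}\omega(y)^w,$$

where the $\eta_{i,w}$ are units of $\mathcal O$ and $0^0=1$. Hence the signature of (4) is

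$$\sum_{\mathbf w}\Big(\prod_i\eta_{i,w_i}\omega(a_i)^{w_i}\Big)\;2^{\sum_i\mathrm{wt}(w_i)}\,\omega(x)^{\sum_iw_ie_i}.$$

Each square matrix $(\omega(a_i)^{w_i})_{a_i,w_i}$ is invertible over $\mathcal O$, because modulo 2 it is a nonsingular Vandermonde matrix. So the signatures have the same $\mathcal O$-span as the functions $2^{\sum\mathrm{wt}(w_i)}\omega^{\sum w_ie_i}$.

The vectors $\mathbf w$ correspond to the subsets of $Z$. A shortest representation of $e$ repeats no element, since $z+z\in Z$. The span is therefore $\bigoplus_e2^{\delta_Z(e)}\mathcal O\,\omega^e$. The functions $\omega^e$ form a basis of $\mathcal O^M$, again by Vandermonde.

By Lemma 1, $\mathbb Z^M/\Lambda(\mathcal C_Z)$ is a finite 2-group. Extending scalars to $\mathcal O$ preserves its elementary divisors, and the claim follows. ∎

For $Z=\{1,2,\dots,2^{k-1}\}$ we get the *simplex code*, whose nonzero words are the shifts of an m-sequence. Here $\delta_Z(e)=\mathrm{wt}(e)$ for $0\le e<M$, so the defect is $k(M-1)/2$. Its $M+1$ signatures span $\mathbb R^M$ and sum to zero. Thus any $M$ of them form a basis.

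## 3. Lower Bounds for the Sum Channel Capacity

In Section 3.1 we combine small registers into a large errorless system. In Section 3.2 we bound the capacity of any given separating code under heavy load.

### 3.1. Errorless composite registers

The *composite* of codes $\mathcal C_1,\dots,\mathcal C_t$ of lengths $m_1,\dots,m_t$ has length $\prod m_s$ and words $c_1(x_1)+\dots+c_t(x_t)$. Its signatures are the Kronecker products of those of the factors. Its dimension is at most the sum of their dimensions.

Suppose that the $m_s$ are pairwise coprime, and that the periodic extensions of the words of $\mathcal C_s$ are outputs of a register with $d_s$ stages. Order the chips by $\tau\mapsto(\tau\bmod m_s)_s$, using the Chinese remainder theorem. All words of the composite are then outputs of one register with $\sum d_s$ stages, obtained by multiplying the characteristic polynomials.

We need a device that lets users of equal power imitate the amplitudes $1,2,\dots,2^{a-1}$. Call a code an *$(a,L)$-ladder* if it has signatures $\phi_{i,b}$, for $1\le i\le L$ and $0\le b<a$, and there are real linear functionals $\ell_i$ with

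$$\ell_i(\phi_{i,b})=2^b,\qquad \ell_i(\phi_{i',b})=0\quad(i'<i).$$

A *linear block of size $r\ge2$* is the simplex code, viewed as the linear forms on $\mathbb F_2^r\setminus\{0\}$. A *quadratic block* consists of all polynomials of degree at most 2 without constant term on the same set. On $\mathbb F_{2^r}$ such polynomials are combinations of the monomials $x^{2^l+2^{l'}}$. A quadratic block therefore needs at most $r^2$ stages. The code $\mathbb F_2^q$ of all words of length $q$ needs $q$ stages.

**Lemma 2:** Let $\mathcal G$ be the composite of $\mathbb F_2^q$ and of linear or quadratic blocks of sizes $r_1,r_2,\dots$, and let $m_0$ be its length. Suppose that $\sum\lfloor r_i/2\rfloor\ge8a$, the sum being over the quadratic blocks. Then $\mathcal G$ is an $(a,L)$-ladder with

$$L\ge\Big(1-e^{-a/4}-\sum_i2^{-r_i}\Big)m_0.$$

**Proof:** First omit the factor $\mathbb F_2^q$. Fix $8a$ disjoint pairs of variables, each within a quadratic block. For a set $I$ of variables put $\chi_I=(-1)^{\sum_{v\in I}x_v}$. By the last remark of Section 2, the $\chi_I$ for which $I$ contains no entire block form a basis of the real functions on the chips.

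Call such an $I$ *good* if it contains at least $a$ of the pairs. For a uniformly random set of variables, the number of pairs it contains is $\mathrm{Bin}(8a,\frac14)$. By Chernoff's bound, the fraction of all sets that are good is at least $1-e^{-a/4}-\sum2^{-r_i}$.

For good $I$, obtain $\phi_{I,b}$ by multiplying $\chi_I$ by $(-1)^{x_vx_w}$ for $a-b$ of the pairs $\{v,w\}\subseteq I$. This is a signature. Since

$$(-1)^{x_vx_w}=\tfrac12\big(1+\chi_{\{v\}}+\chi_{\{w\}}-\chi_{\{v,w\}}\big),$$

it equals $2^{b-a}\chi_I$ plus a combination of the $\chi_J$ with $J\subsetneq I$. Let $\ell_I$ be $2^a$ times the coefficient of $\chi_I$ in our basis, and list the good sets in order of nondecreasing size. This gives a ladder.

Finally, choose a basis of $\mathbb R^q$ consisting of sign vectors. Taking Kronecker products with this basis and its dual basis multiplies both $L$ and the length by $q$. ∎

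**Theorem 1:** For $1\le s\le t$, let $\mathcal C_s$ be a linear code of length $M_s=2^{k_s}-1$ that contains the simplex code, where $2\le k_s\le a$. Let $\mathcal G$ be an $(a,L)$-ladder. Then the composite $\mathcal C$ of $\mathcal C_1,\dots,\mathcal C_t,\mathcal G$ satisfies

$$n^*(\mathcal C)\ge L\Big(\prod_sM_s\Big)\sum_s\frac{k_s(M_s-1)/2-\Delta(\mathcal C_s)}{M_s}.\tag{6}$$

**Proof:** Let $\Lambda_s=\Lambda(\mathcal C_s)$, and let $\Lambda_s^0\subseteq\Lambda_s$ be the lattice of the simplex code. Consider the increasing chain

$$\Gamma_s=\Lambda_1\otimes\dots\otimes\Lambda_s\otimes\Lambda^0_{s+1}\otimes\dots\otimes\Lambda_t^0,\qquad0\le s\le t.$$

The quotient $\Gamma_s/\Gamma_{s-1}$ is a direct sum of $\prod_{s'\ne s}M_{s'}$ copies of $\Lambda_s/\Lambda_s^0$. By Lemma 1 it is annihilated by $2^a$. Moreover, the right side of (6) equals $Ln_0$, where $n_0=\log[\Gamma_t:\Gamma_0]$.

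We refine the chain into steps of index 2. Suppose $\Gamma_{s-1}\subseteq\Gamma\subsetneq\Gamma_s$. The lattice $\Gamma_s$ is generated by Kronecker products of signatures, so one of these generators, $f$, lies outside $\Gamma$. Its order modulo $\Gamma$ is $2^{b+1}$ for some $0\le b<a$. Adjoining $2^bf$ to $\Gamma$ is a step of index 2.

Repeating this, we obtain vectors $v_r=2^{b_r}f_r$, $1\le r\le n_0$, with

$$v_r\notin\Gamma_0+\mathbb Zv_1+\dots+\mathbb Zv_{r-1}.$$

A sum $\sum B_rv_r$ with $B_r\in\{0,1\}$ therefore determines $B_{n_0},B_{n_0-1},\dots,B_1$ in turn.

Give user $(i,r)$ the signature $f_r\otimes\phi_{i,b_r}$. Applying $\mathrm{id}\otimes\ell_L$ to $S$ yields $\sum_rB_{L,r}v_r$, which determines all the bits $B_{L,r}$. Subtract their contribution and continue with $\ell_{L-1},\dots,\ell_1$. All $Ln_0$ bits are recovered. ∎

### 3.2. A given signature set under heavy load

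We use the following theorem of Regev and Stephens-Davidowitz [16].

**Reverse Minkowski theorem:** Let $\mathcal L$ be a lattice of rank $r$, all of whose nonzero sublattices have determinant at least 1. Then $\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|^2}\le\frac32$ for $t\ge10(\log r+2)$.

**Theorem 2:** Let $\mathcal C$ be separating, of length $m\ge2$ and dimension $d$. If

$$2^d\mid n\quad\text{and}\quad n\ge128(d+2)^4\max\{2^d,m^2\},\tag{7}$$

then

$$C(\mathcal C,n)\ge\frac m2\log(\pi n)-\Delta(\mathcal C)-1.$$

**Proof:** Put $N=2^d$ and $R=n/N$. Use every signature $R$ times, with uniform inputs. Let $P\subseteq\mathbb F_2^d$ be the set of chip labels.

For $P\subseteq Q\subseteq\mathbb F_2^d$, let $\Delta(Q)$ be the defect of the code with label set $Q$. For $\theta\in\mathbb R^Q$ define $F_\theta\in\mathbb R^N$ by

$$F_\theta(u)=\sum_{p\in Q}\theta_p(-1)^{u\cdot p}.$$

The map $\theta\mapsto F_\theta$ multiplies lengths by $\sqrt N$. Call its image $V_Q$. The vector $F_\theta$ is integral exactly when $\theta$ belongs to the dual of the signature lattice. Hence

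$$D(Q):=\det(V_Q\cap\mathbb Z^N)=N^{|Q|/2}\,2^{-\Delta(Q)}.\tag{8}$$

Let $S'$ be an independent copy of $S$. By Parseval's identity, and since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,

$$\mathbb P(S=S')=\int_{[0,1]^P}\prod_u\cos^{2R}(\pi F_\theta(u))\,d\theta\le\int_{[0,1]^P}\sum_{z\in\mathbb Z^N}e^{-\pi^2R\|F_\theta-z\|^2}d\theta.$$

In this integral $F_\theta$ is uniform on the torus $V_P/(V_P\cap\mathbb Z^N)$. Let $\mathcal L$ be the orthogonal projection of $\mathbb Z^N$ on $V_P^\perp$. Unfolding the torus and using (8), we get

$$\mathbb P(S=S')\le\frac{(\pi R)^{-m/2}}{D(P)}\,\Theta=\frac{2^{\Delta(\mathcal C)}}{(\pi n)^{m/2}}\,\Theta,\qquad\Theta=\sum_{y\in\mathcal L}e^{-\pi^2R\|y\|^2}.$$

As $H(S)\ge-\log\mathbb P(S=S')$, it suffices to prove $\Theta\le\frac32$. We may assume $\mathcal L\ne0$.

Let $\mu$ be the minimum of $(\det\mathcal L')^{1/\operatorname{rank}\mathcal L'}$ over the nonzero sublattices of $\mathcal L$. A minimizer equals the intersection of $\mathcal L$ with its span. The sum of two minimizers is again a minimizer, by the standard inequality

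$$\det(\mathcal L'+\mathcal L'')\det(\mathcal L'\cap\mathcal L'')\le\det\mathcal L'\,\det\mathcal L''.$$

The translations $u\mapsto u+u_0$ act isometrically on $\mathbb R^N$ and preserve $\mathbb Z^N$ and $V_P$. Summing the translates of one minimizer gives a translation-invariant minimizer. Its span is spanned by characters, so it is the projection of $V_Q\cap\mathbb Z^N$ for some $Q\supsetneq P$. With $r=|Q|-m$, this gives

$$\mu^r=D(Q)/D(P).$$

If $r\ge md$, then $D(Q)\ge1$ and $D(P)\le2^{md/2}$ imply $\mu^2\ge\frac12$.

If $r<md$, then $|Q|\le m(d+1)$, and Lemma 1 gives $2^{\Delta(Q)-\Delta(P)}\le(2m(d+1))^r$. By (8), $\mu^2\ge N/(4m^2(d+1)^2)$.

In both cases (7) yields $\pi R\mu^2\ge100(d+2)^2$. The reverse Minkowski theorem, applied to $\mu^{-1}\mathcal L$ with $t^2=\pi R\mu^2$, gives $\Theta\le\frac32$. ∎

## 4. An Upper Bound for the Sum Channel Capacity

The next bound does not assume that uniform inputs are optimal. By data processing, it remains valid under any additive noise independent of the inputs.

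**Theorem 3:** Let $\mathcal C$ be a linear code of length $m$ and dimension at most $d$. For an integer $j\ge0$, let $2^{\nu_j}$ be the number of residues of $\Lambda(\mathcal C)$ modulo $2^j\mathbb Z^m$. Then for every $n$,

$$C(\mathcal C,n)\le\frac m2\log\Big(\frac{\pi e}2\Big(n+\frac{4^j}3\Big)\Big)-(mj-\nu_j),\tag{9}$$

and

$$\nu_j\le\sum_{l<j}(j-l)\binom dl.\tag{10}$$

For $\mathcal C=\mathcal C_Z$, we have $mj-\nu_j=\sum_e\min\{j,\delta_Z(e)\}$.

**Proof:** A random variable of variance $v$ supported on a translate of $\mathbb Z$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. This well-known bound follows by adding an independent uniform variable and comparing with a Gaussian.

Let $\bar S=S\bmod2^j$, so that $H(\bar S)\le\nu_j$. Given $\bar S$, each $S_p/2^j$ lies in a translate of $\mathbb Z$. Since the users are independent, its expected conditional variance is at most $n/4^{j+1}$. Jensen's inequality gives

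$$H(S)\le\nu_j+\sum_pH(S_p\mid\bar S)\le\nu_j+\frac m2\log\Big(2\pi e\Big(\frac n{4^{j+1}}+\frac1{12}\Big)\Big),$$

which is (9).

Next, $\chi_u(p)=\prod_i(1-2u_ip_i)$. Thus $\Lambda(\mathcal C)$ lies in the group generated by the functions $2^{|I|}\prod_{i\in I}p_i$, where $I\subseteq\{1,\dots,d\}$. Modulo $2^j$, such a function vanishes if $|I|\ge j$, and otherwise has order at most $2^{j-|I|}$. This proves (10). The last claim follows from Proposition 1. ∎

**Corollary 1:** Under the assumptions of Theorem 2,

$$-1\le C(\mathcal C,n)-\Big(\frac m2\log(\pi n)-\Delta(\mathcal C)\Big)\le0.222\,m.$$

For $\mathcal C=\mathcal C_Z$, the defect is the distance sum (5).

**Proof:** Take $j=\lceil\log m\rceil$ in (9). Lemma 1 gives $mj-\nu_j=\Delta(\mathcal C)$, and (7) gives $4^j/3\le n/7776$. Finally, $\frac12\log\big(\frac e2(1+\frac1{7776})\big)<0.222$. ∎

In the examples we use the fact that an errorless matrix has $2^n\le(n+1)^m$, and hence $\log n\le(1+o(1))\log m$.

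**Example 1 (Gold sequences with decimation 3):** Let $k\ge3$ be odd, $m=2^k-1$, and $Z=\{2^l,\,3\cdot2^l:0\le l<k\}$. The register has $2k$ stages, and its signatures include these Gold sequences in all their phases.

**Proposition 2:** This code has defect $k(m-1)/3$. For every $n$,

$$C(\mathcal C_Z,n)\le\frac m2\log\Big(\frac{\pi e}2\Big(n+\frac{m+1}6\Big)\Big)-\frac{k(m-1)}3.\tag{11}$$

In particular, $n^*(\mathcal C_Z)\le(\frac16+o(1))m\log m$.

**Proof:** View residues as cyclic words of $k$ binary digits. An element of $Z$ occupies one digit or two adjacent digits. Among the shortest representations of $e\ne0$, choose one with the fewest two-digit terms.

No term is repeated, and every other possible overlap is excluded by a cyclic shift of one of the identities

$$3+1=4,\qquad3+2=1+4,\qquad3+6=1+8.$$

The terms therefore partition the ones of $e$. Hence $\delta_Z(e)=\sum\lceil\ell/2\rceil$, where the sum is over the lengths $\ell$ of the cyclic runs of ones.

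This sum counts the cyclic occurrences of the patterns $01^i$ with $i$ odd. Over all words, the pattern $01^i$ occurs $k2^{k-1-i}$ times. Summing over $i=1,3,\dots,k-2$ gives $\Delta(\mathcal C_Z)=k(2^k-2)/3$.

Every residue has a zero digit, and its other digits split into $(k-1)/2$ adjacent pairs. So $\delta_Z(e)\le(k-1)/2$, and (11) is (9) with $j=(k-1)/2$. ∎

**Example 2 (Quadratic families):** Suppose every element of $Z$ has weight at most 2. This covers the Gold sets with decimation $2^i+1$ and both Kasami sets. Binary weight is subadditive modulo $2^k-1$, so $\delta_Z(e)\ge\mathrm{wt}(e)/2$. With $j=\lceil k/2\rceil$, the term subtracted in (9) is at least $k(m-1)/4$. Hence

$$n^*(\mathcal C_Z)\le(\tfrac14+o(1))\,m\log m.$$

## 5. Asymptotic Analysis

We now show that Theorems 1 and 3 meet in the limiting regime of [1]. Since $h(p)>2p$ on $(0,\frac12)$, we have $0<\gamma(K)<\frac12$ for $K>1$.

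**Theorem 4:** Let $m\to\infty$ and $d/\log m\to K$, where $K\ge2$ is an integer. Then

$$\frac{n_d(m)}{m\log m}\to\frac12-\gamma(K).$$

If also $n\to\infty$ with $n/(m\log n)\to\zeta\in(0,\infty)$, then

$$\frac{C_d(m,n)}n\to\min\Big\{1,\frac{1-2\gamma(K)}{2\zeta}\Big\}.$$

For $n_d^{\rm lin}$ and $C_d^{\rm lin}$, both statements hold for every real $K>1$.

The proof occupies the next two subsections. We write $\gamma=\gamma(K)$.

### 5.1. The lower bound in the limit

We need factors of small defect.

**Lemma 3:** Let $K>1$ and $\varepsilon>0$. For every large $k$, there is a linear code of length $M=2^k-1$ and dimension at most $Kk$ that contains the simplex code and has defect at most $(\gamma+\varepsilon)kM$. If $K$ is an integer, it can be taken to be $\mathcal C_Z$ with $|Z|\le Kk$.

The proof is given in Appendices A and B.

Fix a small $\varepsilon>0$. Let $a$ be the least integer such that the primes in $(a/2,a]$ have sum at least $\log m$. By the prime number theorem, $\log m\asymp a^2/\log a$.

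Put $\kappa=\lfloor\log(m/\sqrt a)\rfloor$, and let $q$ be the largest prime not exceeding $m2^{-\kappa}$. Then $q<2\sqrt a$ and $(1-o(1))m\le q2^\kappa\le m$. We form the composite of $\mathbb F_2^q$ and three groups of codes.

1. Take one quadratic block for each prime size in $(a^{0.6},2a^{0.6}]$. The sum of these sizes has order $a^{1.2}/\log a$, so the hypothesis of Lemma 2 holds for large $m$. These blocks use $O(a^{1.8})=o(\log m)$ stages.

2. Take codes from Lemma 3 with distinct primes $k_s\in(a/2,a]$ such that $\sum k_s=(1-\varepsilon)\log m+O(a)$. Let $\rho$ be $\kappa$ minus the sum of all sizes in the first two groups. By including one more prime if necessary, make $\rho$ odd. We have $\rho=(\varepsilon+o(1))\log m$.

3. Take three linear blocks whose sizes are distinct primes greater than $a$, with sum $\rho$. These exist by Vinogradov's theorem [19], which gives at least $c\rho^2/\log^3\rho$ representations of a large odd $\rho$ as a sum of three primes, for an absolute $c>0$. Only $O(a\rho)$ of these repeat a prime or use a prime at most $a$.

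Apart from $q$, the lengths are numbers $2^r-1$ with distinct primes $r$, so they are pairwise coprime. They are also coprime to $q$, because every prime factor of $2^r-1$ exceeds $r>q$.

The sizes $r$ sum to $\kappa$, and $\sum2^{-r}\to0$. The composite therefore has length $m'\le m$ with $m'=(1-o(1))m$. Its dimension, and for integer $K$ its number of stages, is at most

$$\big(K(1-\varepsilon)+\varepsilon+o(1)\big)\log m,$$

which is less than $d$ for large $m$.

By Lemma 2, groups 1 and 3 together with $\mathbb F_2^q$ form an $(a,L)$-ladder, with $L$ asymptotic to its length. Theorem 1 now gives an errorless matrix with at least

$$(1-\varepsilon)\big(\tfrac12-\gamma-\varepsilon-o(1)\big)\,m\log m$$

columns. Running the register for $m-m'$ further chips keeps the matrix errorless. For a general linear code, we pad the words with zeros instead.

Letting $\varepsilon\to0$ gives the lower bound on the number of errorless users. When $n/(m\log n)\to\zeta$, we have $n\sim\zeta m\log m$. The lower bound on the capacity then follows from (3).

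### 5.2. The upper bound in the limit

Take $j=\lfloor(\gamma-\varepsilon)\log m\rfloor$ with $0<\varepsilon<\gamma$. Then $4^j\le m$, and $j/d$ tends to a number smaller than $h^{-1}(1/K)$. By (10),

$$\nu_j\le j\,2^{d\,h(j/d)}=o(m).$$

Thus (9) gives, uniformly over linear codes of dimension at most $d$,

$$C(\mathcal C,n)\le\frac m2\log(n+m)-(\gamma-\varepsilon)m\log m+O(m).$$

Both for errorless matrices and when $n\sim\zeta m\log m$, we have $\log(n+m)=(1+o(1))\log m$. Let $\varepsilon\to0$ and use the trivial bound $C(\mathcal C,n)\le n$. This completes the proof of Theorem 4. ∎

**Remark 1:** We have $\gamma(K)\to0$ as $K\to\infty$, and $n_d(m)$ is nondecreasing in $d$. Registers therefore attain the unrestricted number $(\frac12+o(1))m\log m$ of errorless users if and only if $d/\log m\to\infty$.

## 6. Numerical Results

The first table lists the asymptotic number of errorless users, divided by $m\log m$.

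| Signatures | Users $/\,(m\log m)$ |
|---|---|
| Gold, decimation 3 ($2\log m$ stages) | at most $1/6$ |
| Any quadratic family of Example 2 | at most $1/4$ |
| Best register, $2\log m$ stages | $0.280$ |
| Best register, $3\log m$ stages | $0.316$ |
| Best register, $4\log m$ stages | $0.333$ |
| Unrestricted | $1/2$ |

The loss is already visible at practical lengths. Lindström [3] constructs a $0/1$ matrix $D$ with $r$ rows and $\sum_{i=1}^r\mathrm{wt}(i)$ columns that is injective on binary vectors. Take $r=m-1$, replace each entry $D_{ij}$ by $1-2D_{ij}$, and append an all-one row. For $m=2^k-1$ this gives an errorless matrix with $k(m-1)/2$ users. The second table compares that number with the largest $n$ permitted by (11).

| $m$ | Gold (decimation 3), at most | Unrestricted, at least |
|---|---|---|
| 127 | 390 | 441 |
| 511 | 1781 | 2295 |
| 2047 | 7967 | 11253 |

## 7. Conclusion

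A shift register of logarithmic size loses a constant fraction of the errorless load of a noiseless binary CDMA channel. We have found the smallest possible fraction when $d/\log m$ tends to an integer $K\ge2$, and for general linear signature sets when it tends to any real $K>1$. For the registers $\mathcal C_Z$, the loss under heavy load is the distance sum (5), up to $O(1)$ bits per chip. The quadratic Gold sets are strictly worse than the best registers of their size.

Three questions remain open. We do not know whether registers attain (2) for non-integer $K$. For Gold sequences with decimation 3, we have shown that (11) is tight to $O(1)$ bits per chip only under the load condition (7), so the errorless constant $\frac16$ is an upper bound that may not be attained. Finally, our lower bounds concern the noiseless channel, and it would be useful to know how much noise the composite registers tolerate.

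## Appendix A

**Proof of Lemma 3 for integer $K$:** Choose fixed integers $\ell,r$ such that $J=\sum_{i\le r}\binom\ell i$ satisfies

$$J^K\ge2^\ell,\qquad Kr/\ell\le\gamma+\varepsilon/2.$$

This is possible by the entropy estimate for the size of a Hamming ball. Let $\mathcal W$ be the set of integers made of $\lfloor k/\ell\rfloor$ groups of $\ell$ binary digits, each group having weight at most $r$.

Put $e_1=1$ and choose $e_2,\dots,e_K$ independently and uniformly in $\mathbb Z_M$. Let $Z$ be the union of their doubling orbits, so that $|Z|\le Kk$ and $1\in Z$. Every element of

$$E=\Big\{\sum_iw_ie_i\bmod M:\ w_i\in\mathcal W\Big\}$$

has $\delta_Z\le Krk/\ell$.

*The set $E$ can be made large.* Let $w_i,w_i'$ be independent and uniform in $\mathcal W$. Put $v_i=w_i-w_i'$ and $g=\gcd(M,v_2,\dots,v_K)$. Given the $v_i$, the sum $\sum_{i\ge2}v_ie_i$ is uniform on the multiples of $g$ in $\mathbb Z_M$. Therefore

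$$\mathbb P\Big(\sum_iv_ie_i\equiv0\Big)\le\sum_{g\mid M}\frac gM\,\mathbb P(g\mid v_1)^K.$$

For a divisor $g$, let $u=\lfloor(\log g)/\ell\rfloor$. The lowest $u$ digit groups of $w_1$ take $J^u$ values that are distinct modulo $g$. Conditioning on $w_1'$ and on the other groups gives

$$\mathbb P(g\mid v_1)^K\le J^{-uK}\le2^\ell/g.$$

The number of divisors of $M$ is $2^{o(k)}$, so the collision probability is at most $2^{-k+o(k)}$. We can thus fix the $e_i$ so that $|E|\ge2^{k-o(k)}$.

*Most residues are close to $E$.* Let $\xi$ be uniform on $E\subseteq\{0,\dots,M-1\}$, with digits $\xi_0,\dots,\xi_{k-1}$. Put $\pi_l=\mathbb P(\xi_l=1\mid\xi_0,\dots,\xi_{l-1})$.

If $\xi_l$ takes its more likely value, use a fresh coin to set $b_l=1$ with probability $|\pi_l-\frac12|/\max\{\pi_l,1-\pi_l\}$. In all other cases set $b_l=0$. Given $(\xi_i,b_i)_{i<l}$, the bit $\xi_l\oplus b_l$ is fair, and $b_l=1$ with probability $|\pi_l-\frac12|$.

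Let $b=\sum b_l2^l$. In the addition $\xi+b$, the carry into position $l$ depends only on earlier positions. Hence $U=(\xi+b)\bmod2^k$ is uniform on $\{0,\dots,2^k-1\}$. From $(p-\frac12)^2\le1-h(p)$, the Cauchy–Schwarz inequality and the chain rule for entropy,

$$\mathbb E\,\mathrm{wt}(b)\le\Big(k\sum_l\mathbb E\big(1-h(\pi_l)\big)\Big)^{1/2}=\sqrt{k(k-\log|E|)}=o(k).$$

Modulo $M$, the number $U+1$ equals $\xi+b$ or $\xi+b+1$. Since $Z$ contains all powers of 2,

$$\delta_Z(U+1)\le Krk/\ell+\mathrm{wt}(b)+1.$$

The variable $U+1$ takes each residue with probability at least $2^{-k}$. By (5),

$$\Delta(\mathcal C_Z)\le2^k\,\mathbb E\,\delta_Z(U+1)\le(\gamma+\varepsilon/2+o(1))kM.\qquad∎$$

## Appendix B

**Proof of Lemma 3 for real $K$:** Put $d=\lfloor Kk\rfloor$ and $j=\lfloor(\gamma+\varepsilon/2)k\rfloor$. The Hamming ball $\mathcal B$ of radius $j$ about $0$ in $\mathbb F_2^d$ satisfies $|\mathcal B|/2^k\to\infty$.

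Let $T:\mathbb F_2^d\to\mathbb F_2^k$ be a uniformly random linear map. The images of distinct nonzero points are uniform and pairwise independent. By Chebyshev's inequality, a given point lies outside $T\mathcal B$ with probability at most $2^k/(|\mathcal B|-1)$. Fix $T$ so that $T\mathcal B$ misses only $o(2^k)$ points. Such a $T$ is onto.

Label each nonzero $x\in\mathbb F_2^k$ by a preimage $p(x)$, chosen in $\mathcal B$ whenever possible. The code with these labels has dimension at most $d$. It contains the simplex code, because $v\cdot x=(T^{\mathsf T}v)\cdot p(x)$.

Its lattice contains $2p_i=1-(-1)^{p_i}$ and is closed under multiplication. It therefore contains $2^j\prod_{i\in I}p_i$ whenever $|I|\le j$. The monomials $\prod_{i\in I}p_i$ with $|I|\le j$ generate all integer functions on $\mathcal B$, since their evaluation matrix is triangular with unit diagonal.

After deleting the $o(M)$ chips labeled outside $\mathcal B$, the defect is thus at most $jM$. By Lemma 1, the defect of the whole code is at most $jM+o(kM)$. ∎
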